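\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem*{basicassumption}{Basic Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\vp}{v^{\rm p}}
\newcommand{\QED}{\hfill{\it Q.E.D.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Short Proof of a Corrected Optimality Condition for LQG Information Design}
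\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miyashita and Ui characterize optimal information structures in linear-quadratic-Gaussian games by a linear relation between actions and the state. Their proof rests on semidefinite programming duality. We give a short proof that uses one supporting hyperplane and the optimality conditions of an unconstrained quadratic problem. The statement needs a correction, because it fails in some degenerate environments, including an instance of its authors' leading example. Under their standing assumptions, we prove it as stated when the state variance is nonsingular and every agent is linked to the state, directly or through other agents. These are exactly the games in which it holds for every objective. Every other environment is covered once the agents and state directions that never vary are discarded. In all these cases, the linear relation characterizes non-Gaussian optimal information structures as well.
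\end{abstract}

\section{Introduction}

In linear-quadratic-Gaussian (LQG) information design, a designer with a quadratic objective chooses what $n$ agents with linear best responses learn about a Gaussian state. The main theorem of \citet[Theorem~3]{mu2025}, henceforth MU, characterizes the solution. It says that a Gaussian information structure is optimal if and only if the equilibrium $\bsi$ and the state $\bth$ satisfy
\begin{equation}\label{intro}
A_\Lambda(\bsi-\E[\bsi])=B_\Lambda(\bth-\E[\bth])
\end{equation}
for some ``dual feasible'' diagonal matrix of multipliers $\Lambda$, where $A_\Lambda$ and $B_\Lambda$ are affine in $\Lambda$. For general information structures it gives a covariance version of \eqref{intro}.

MU write the problem as a semidefinite program (SDP), derive its dual, and invoke the SDP duality theorem. They then eliminate one dual variable by a generalized Schur complement, reduce four complementary slackness equations to two, and reach \eqref{intro} through the conditioning formula for singular normal vectors.

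We prove the characterization without any of these steps. Consider all joint distributions of actions and the state, whether or not they are equilibria. Record for each one the designer's payoff and $n$ numbers that measure the agents' disobedience. These records form a convex set in $\R^{n+1}$, and a supporting hyperplane at the optimum supplies the multipliers. The optimal equilibrium then maximizes a quadratic function with no constraints. The first-order condition of that problem is \eqref{intro}, and the second-order condition is $A_\Lambda\succeq O$. The supporting hyperplane theorem is the only result from convex analysis that we use.

The argument also shows that MU's statement cannot be proved in its printed generality, because it is false in two degenerate situations. It can fail when some agents are \emph{inert}, meaning that the state affects their incentives neither directly nor through other agents. It can also fail when the state variance is singular. We therefore prove the following, all under MU's standing assumptions.

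First, the statement holds word for word in every \emph{reduced} environment: one with no inert agent, in which payoffs put no weight on state directions of zero variance (Theorem~\ref{thm_main}). There, \eqref{intro} characterizes all optimal information structures, Gaussian or not. Second, every environment is equivalent to a reduced one, so no design problem is left out (Proposition~\ref{prop_reduce}). Third, for a given game, the uncorrected statement holds for all objectives if and only if no agent is inert and the state variance is nonsingular (Proposition~\ref{prop_sharp}).

\medskip

{\it Related literature.}
The model and the optimality condition are due to MU, whose proof is the only one of the necessity part that we know. Describing equilibria by their first two moments goes back to \citet{bm2013}, and our Lemma~\ref{lem_gauss} is a version of MU's Lemma~2, which we prove again. The sufficiency part of our proof is the certification argument of \citet{sy2026}, specialized to linear contracts: an equilibrium is optimal if a single informed decision maker would choose it under suitably adjusted payoffs.

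Obtaining multipliers from a hyperplane that supports the set of objective and constraint values is the classical method of \citet[Chapter~8]{luenberger1969}. It also underlies the usual proofs of SDP duality. In stochastic control, indefinite quadratic constraints are likewise convexified by passing to second moments; see, e.g., \citet{gattami2014}. \citet{dk2020} give a short proof of duality for a different problem, linear persuasion. What we add is the direct route to \eqref{intro}, its extension to non-Gaussian information structures, and the exact condition on the game under which the multipliers exist for all objectives.

\medskip

{\it Organization.}
Section~\ref{sec_ex} shows the method and the need for a correction in a two-agent game. Section~\ref{sec_model} sets up the model, Section~\ref{sec_main} states the results, and Section~\ref{sec_disc} relates them to SDP duality. The proofs are in Appendix~\ref{app}.

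\section{Leading example}
\label{sec_ex}

Take the network game of MU's Section~2 with two linked agents, externality parameter $-1/2$, and common values. Thus $\theta_1=\theta_2=\theta$ is standard normal, and agent $i$, facing agent $j$, earns $(\theta_i-a_j/2)a_i-a_i^2/2$. The designer maximizes $\E[\sigma_1^2+\sigma_2^2]$, which in equilibrium is twice the expected total payoff.

Under any information structure, an agent's marginal payoff is orthogonal to her equilibrium action: $\E[\sigma_i(\theta_i-\sigma_i-\sigma_j/2)]=0$. Adding these two equations to the objective with weights $\lambda_1$ and $\lambda_2$ gives
\[
\E[\sigma_1^2+\sigma_2^2]=\E\bigl[2\bsi^\top B_\Lambda\bth-\bsi^\top A_\Lambda\bsi\bigr],
\]
where
\[
A_\Lambda=\begin{bmatrix}\lambda_1-1&(\lambda_1+\lambda_2)/4\\(\lambda_1+\lambda_2)/4&\lambda_2-1\end{bmatrix},
\qquad
B_\Lambda=\begin{bmatrix}\lambda_1/2&0\\0&\lambda_2/2\end{bmatrix}.
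\]
For $\lambda_1=\lambda_2=2$, the right-hand side equals $1-\E[(\sigma_1+\sigma_2-\theta)^2]$. Revealing $\theta$ to agent~1 and nothing to agent~2 induces $\bsi=(\theta,0)$, which attains the bound $1$ and is therefore optimal. Our proof shows that weights of this kind exist whenever no agent is inert.

The same example contradicts MU's statement. For $\bsi=(\theta,0)$, both \eqref{intro} and its covariance version say that $\lambda_1-1=\lambda_1/2$ and $(\lambda_1+\lambda_2)/4=\lambda_2/2$. The only solution is $\lambda_1=\lambda_2=2$. Dual feasibility, recalled in Section~\ref{sec_main}, requires $\ker A_\Lambda\subseteq\ker B_\Lambda^\top$. But at this solution $A_\Lambda$ is singular and $B_\Lambda=I$.

The obstruction is the direction $\theta_1-\theta_2$, which has zero variance. It disappears if $\theta_i$ is rewritten as $(\theta_1+\theta_2)/2$ in each payoff, for then $B_\Lambda=A_\Lambda/2$ at $\lambda_1=\lambda_2=2$. MU make this substitution themselves when proving their Proposition~13.

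\section{Model}
\label{sec_model}

We follow MU's notation. In particular, $[n]=\{1,\ldots,n\}$, the zero matrix is $O$, and $A\succeq O$ ($A\succ O$) means that the symmetric matrix $A$ is positive semidefinite (definite). Equalities between random vectors hold almost surely (a.s.).

\subsection{Setup}

The state $\bth$ takes values in $\R^m$, and each agent $i\in[n]$ picks $a_i\in\R$. Up to a term that does not involve $a_i$, her payoff is
\[
\Bigl((R\bth)_i-\sum_{j\ne i}q_{ij}a_j\Bigr)a_i-\frac{q_{ii}}{2}a_i^2,
\]
where $Q=[q_{ij}]$ is $n\times n$ and $R$ is $n\times m$. The designer's payoff is $\ba^\top V\ba+\ba^\top W\bth$ plus an affine function of $(\ba,\bth)$, where $V$ is symmetric. We call $(Q,R,Z)$ the \emph{game}, $(V,W)$ the \emph{objective}, and the two together the \emph{environment}, with $Z$ as in the following standing assumption of MU.

\begin{basicassumption}
$Q+Q^\top\succ O$, and $\bth$ is Gaussian with mean $\bar\bth$ and a variance matrix $Z$ whose diagonal entries are positive.
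\end{basicassumption}

An \emph{information structure} $\pi$ is a joint distribution of $\bth$ and private signals $\eta_1,\ldots,\eta_n$, with the given marginal for $\bth$. It is \emph{Gaussian} if this distribution is normal, possibly degenerate.

\subsection{Bayes Nash equilibrium}

A strategy $\sigma_i$ is a square-integrable function of $\eta_i$. Payoffs are strictly concave in own actions, so $\bsi$ is an equilibrium exactly when
\begin{equation}\label{foc}
\E[(R\bth-Q\bsi)_i\mid\eta_i]=0,\qquad\forall i\in[n].
\end{equation}
Under the Basic Assumption, each $\pi$ has exactly one equilibrium $\bsi^\pi$ \citep[Proposition~4]{ui2016}.\footnote{Existence serves only to define $\bsi^\pi$. Uniqueness is immediate: by \eqref{foc}, the difference $\bm d$ of two equilibria satisfies $\E[d_i(Q\bm d)_i]=0$ for all $i$, so $\E[\bm d^\top Q\bm d]=0$ and $\bm d=\bm0$.}

Taking expectations in \eqref{foc} shows that $\E[\bsi^\pi]=\bar\ba\equiv Q^{-1}R\bar\bth$ for every $\pi$. Measuring $\bsi^\pi$ and $\bth$ from their means preserves \eqref{foc} and changes the designer's expected payoff by a constant. We therefore set $\bar\bth=\bm0$ and $\bar\ba=\bm0$, and drop the affine part of her payoff.

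\subsection{LQG information design}

A \emph{plan} is any square-integrable random vector $\bx\in\R^n$ that is jointly distributed with $\bth$. We identify it with the distribution of $(\bx,\bth)$. A plan need not be an equilibrium or have mean zero. Define
\[
f(\bx)\equiv\E\bigl[\bx^\top V\bx+\bx^\top W\bth\bigr],
\qquad
g_i(\bx)\equiv\E\bigl[x_i\,(R\bth-Q\bx)_i\bigr],
\]
and let $\bm g=(g_1,\ldots,g_n)$. The designer's value is $\vp\equiv\sup_\pi f(\bsi^\pi)$, and $\pi$ is \emph{optimal} if $f(\bsi^\pi)=\vp$. The equilibrium conditions enter the proof only through the next lemma.

\begin{lemma}\label{lem_gauss}
Every $\pi$ satisfies $\bm g(\bsi^\pi)=\bm0$. Conversely, if a plan $\bx$ satisfies $\bm g(\bx)=\bm0$, then $f(\bx)=f(\bsi^\pi)$ for some Gaussian $\pi$.
\end{lemma}

Next we name the two degeneracies.

\begin{definition}
A set $S\subseteq[n]$ is \emph{insulated} if every $i\in S$ has $\Var[(R\bth)_i]=0$ and $q_{ij}=0$ for all $j\notin S$. An agent is \emph{inert} if she belongs to an insulated set. An environment is \emph{reduced} if no agent is inert and the rows of $R$ and $W$ lie in the range of $Z$.
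\end{definition}

Draw an arrow from $i$ to $j$ when $q_{ij}\ne0$. An agent is inert exactly when no path leads from her to an agent $j$, possibly herself, with $\Var[(R\bth)_j]>0$. For instance, no agent is inert when $R=I$, as in MU's network games. The condition on rows is automatic when $Z\succ O$.

\begin{proposition}\label{prop_reduce}
In any environment, inert agents take constant equilibrium actions. Delete these agents, together with their rows of $R$ and $W$ and their rows and columns of $Q$ and $V$. Then multiply $R$ and $W$ on the right by the orthogonal projection $P$ onto the range of $Z$. The resulting environment is reduced. Under every $\pi$, the remaining agents' equilibrium and the designer's payoff are unchanged, and so is the optimality of $\pi$.\footnote{If all agents are inert, every $\pi$ is optimal and the conditions below are empty.}
\end{proposition}

\section{Main results}
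\label{sec_main}

For $\Lambda=\Diag(\lambda_1,\ldots,\lambda_n)$, let
\[
A_\Lambda\equiv\frac{\Lambda Q+Q^\top\Lambda}{2}-V,
\qquad
B_\Lambda\equiv\frac{\Lambda R+W}{2}.
\]
These are the coefficients of the Lagrangian: for every plan $\bx$,
\begin{equation}\label{lag}
L_\Lambda(\bx)\equiv f(\bx)+\sum_{i\in[n]}\lambda_ig_i(\bx)=\E\bigl[2\bx^\top B_\Lambda\bth-\bx^\top A_\Lambda\bx\bigr].
\end{equation}

\begin{definition}
$\Lambda$ is \emph{dual feasible} if $A_\Lambda\succeq O$ and $\ker A_\Lambda\subseteq\ker B_\Lambda^\top$.\footnote{This is equivalent to MU's definition. Dropping subscripts, they require $\mathbf M\equiv\left[\begin{smallmatrix}A&-B\\-B^\top&B^\top A^+B\end{smallmatrix}\right]\succeq O$, where $A^+$ is the pseudoinverse. If $\mathbf M\succeq O$, then $A\succeq O$. Moreover, $A\bm u=\bm0$ makes the quadratic form of $\mathbf M$ vanish at $(\bm u,\bm0)$, so this vector lies in $\ker\mathbf M$ and $B^\top\bm u=\bm0$. Conversely, the kernel inclusion gives $B=AK$ for some $K$, and then $\mathbf M=[\,I\ \ {-K}\,]^\top A\,[\,I\ \ {-K}\,]\succeq O$.}
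\end{definition}

MU's two optimality conditions are
\begin{gather}
A_\Lambda\Var[\bsi^\pi]=B_\Lambda\Cov[\bth,\bsi^\pi]
\quad\text{and}\quad
A_\Lambda\Cov[\bsi^\pi,\bth]=B_\Lambda Z,\tag{CS}\label{cs}\\
A_\Lambda(\bsi^\pi-\bar\ba)=B_\Lambda(\bth-\bar\bth)\quad\text{a.s.}\tag{OPT}\label{opt}
\end{gather}
By \emph{MU's statement} we mean the following assertion: any $\pi$ is optimal if and only if \eqref{cs} holds for some dual feasible $\Lambda$, and a Gaussian $\pi$ is optimal if and only if \eqref{opt} holds for some dual feasible $\Lambda$.

The proof needs two more elementary facts. The first solves the unconstrained problem.

\begin{lemma}\label{lem_quad}
Let $A$ be a symmetric $n\times n$ matrix and $B$ an $n\times m$ matrix. A plan $\bx$ maximizes $\E[2\bx^\top B\bth-\bx^\top A\bx]$ among all plans if and only if $A\succeq O$ and $A\bx=B\bth$.
\end{lemma}

The second will rule out a supporting hyperplane that gives no weight to the objective.

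\begin{lemma}\label{lem_inert}
If $\Lambda Q+Q^\top\Lambda\succeq O$ and $\Lambda R\bth=\bm0$, then $\{i:\lambda_i\neq0\}$ is insulated.
\end{lemma}

\begin{theorem}\label{thm_main}
Suppose that no agent is inert. For any information structure $\pi$, Gaussian or not, the following are equivalent.
\begin{enumerate}[\rm i).]
\item $\pi$ is optimal.
\item \eqref{cs} holds for some diagonal $\Lambda$ with $A_\Lambda\succeq O$.
\item \eqref{opt} holds for some diagonal $\Lambda$ with $A_\Lambda\succeq O$.
\end{enumerate}
If the environment is reduced, in particular if $Z\succ O$, then every such $\Lambda$ is dual feasible, and so MU's statement holds.
\end{theorem}

Together, Proposition~\ref{prop_reduce} and Theorem~\ref{thm_main} characterize optimality in every environment that satisfies the Basic Assumption. Part of the argument needs no reduction. As in MU's Corollary~4, one matrix of multipliers serves all optimal information structures.

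\begin{corollary}\label{cor_all}
In any environment, suppose that $A_\Lambda\succeq O$ and that $\pi$ satisfies \eqref{cs} or \eqref{opt} with $\Lambda$. Then $\pi$ is optimal, and every optimal information structure satisfies both conditions with the same $\Lambda$. Hence MU's statement holds in every environment in which some $\pi$ satisfies \eqref{cs} with a dual feasible $\Lambda$.
\end{corollary}

Finally, neither degeneracy can be ignored.

\begin{proposition}\label{prop_sharp}
Fix a game $(Q,R,Z)$. MU's statement holds for every objective $(V,W)$ if and only if no agent is inert and $Z\succ O$.
\end{proposition}

\section{Discussion}
\label{sec_disc}

{\it Dual attainment.}
MU's statement fails in degenerate environments because the dual program may have no solution. Their Lemma~A1 infers that both programs have solutions from the feasibility of both, which is not valid for SDPs. They do verify that the dual is strictly feasible. This yields a zero duality gap and a primal solution, but not a dual solution. Lemma~\ref{lem_inert} supplies the missing constraint qualification.

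To see the connection, let $\Lambda$ be dual feasible and write $B_\Lambda=A_\Lambda K$. By Lemma~\ref{lem_quad}, the plan $K\bth$ maximizes $L_\Lambda$. The maximum is $\tr(K^\top A_\Lambda KZ)$, which is MU's dual objective, and it is at least $\vp$ by Lemma~\ref{lem_gauss}. Given an optimal $\pi$, it equals $\vp$ exactly when $\pi$ satisfies \eqref{opt} with $\Lambda$. Thus dual attainment at the value $\vp$ is a consequence of Theorem~\ref{thm_main} in reduced environments, and it fails in Section~\ref{sec_ex}.\footnote{An optimal $\pi$ always exists, although the proof of Theorem~\ref{thm_main} does not use this. If $\bm g(\bx)=\bm0$, then $\E[\bx^\top Q\bx]=\E[\bx^\top R\bth]$, which bounds $\E\|\bx\|^2$. The positive semidefinite second-moment matrices of $(\bx,\bth)$ with state block $Z$ and $\bm g=\bm0$ therefore form a nonempty compact set, on which $f$ is linear. Lemma~\ref{lem_gauss} turns a maximizer into an information structure.}

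\medskip

{\it The role of normality.}
The state's normality is used only in the second half of Lemma~\ref{lem_gauss}. The sufficiency of \eqref{opt} with $A_\Lambda\succeq O$, and its equivalence with \eqref{cs}, hold for any square-integrable state. We make no claim about necessity in that generality.

\appendix
\section{Proofs of main results}
\label{app}

We use the supporting hyperplane theorem in the following form \citep[Section~2.5.2]{bv2004}: if $\mathcal C\subseteq\R^d$ is convex and $\bm c_0\in\mathcal C$ is not an interior point, then some $\bm p\ne\bm0$ satisfies $\bm p^\top\bm c\le\bm p^\top\bm c_0$ for all $\bm c\in\mathcal C$. The first four proofs below form the complete proof of Theorem~\ref{thm_main}.

\subsection*{Proof of Lemma~\ref{lem_gauss}}

Multiplying \eqref{foc} by $\sigma_i^\pi$ and taking expectations gives $g_i(\bsi^\pi)=0$.

Conversely, suppose $\bm g(\bx)=\bm0$. Let $\pi$ make $(\bm\eta,\bth)$ a mean-zero Gaussian vector with the same second moments as $(\bx,\bth)$. Then $f(\bm\eta)=f(\bx)$ and $\bm g(\bm\eta)=\bm0$. So the mean-zero variable $(R\bth-Q\bm\eta)_i$ is uncorrelated with $\eta_i$, and hence independent of it. This is \eqref{foc} for $\bsi=\bm\eta$, so $\bsi^\pi=\bm\eta$. \QED

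\subsection*{Proof of Lemma~\ref{lem_quad}}

Let $\bm e=B\bth-A\bx$. Replacing $\bx$ by $\bx+\bm h$ changes the objective by
\[
2\E[\bm h^\top\bm e]-\E[\bm h^\top A\bm h].
\]
If $\bx$ is a maximizer, then taking $\bm h=t\bm e$ with $t\downarrow0$ gives $\bm e=\bm0$. Taking $\bm h$ constant then gives $A\succeq O$.

Conversely, if $A\succeq O$ and $\bm e=\bm0$, then $\bx$ a.s.\ maximizes the concave function $\ba\mapsto2\ba^\top B\bth-\ba^\top A\ba$. Its payoff is therefore $\E[\sup_{\ba}(2\ba^\top B\bth-\ba^\top A\ba)]$, which no plan can exceed. \QED

\subsection*{Proof of Lemma~\ref{lem_inert}}

Let $\lambda_i\ne0$. Then $(R\bth)_i=0$. If $\lambda_j=0$, the positive semidefinite matrix $\Lambda Q+Q^\top\Lambda$ has a zero $(j,j)$ entry, so its $j$th column vanishes. The $i$th entry of that column is $\lambda_iq_{ij}$, so $q_{ij}=0$. \QED

\subsection*{Proof of Theorem~\ref{thm_main}}

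\emph{ii) $\Leftrightarrow$ iii).}
Condition \eqref{cs} says that the mean-zero vector $\bm e=B_\Lambda\bth-A_\Lambda\bsi^\pi$ is uncorrelated with $\bsi^\pi$ and $\bth$. Since $\bm e$ is a linear function of them, this holds if and only if $\bm e=\bm0$, which is \eqref{opt}.

\medskip\noindent
\emph{iii) $\Rightarrow$ i).}
By \eqref{lag} and Lemma~\ref{lem_quad}, $\bsi^\pi$ maximizes $L_\Lambda$ among all plans. By Lemma~\ref{lem_gauss}, $L_\Lambda=f$ at every equilibrium. So $\pi$ is optimal.

\medskip\noindent
\emph{i) $\Rightarrow$ iii).}
A mixture of two plans, viewed as joint distributions, is a plan, and $f$ and $\bm g$ are affine under mixing. Hence
\[
\mathcal C=\{(f(\bx)-s,\ \bm g(\bx)):\bx\text{ is a plan},\ s\ge0\}\subseteq\R^{n+1}
\]
is convex. By Lemma~\ref{lem_gauss} and the optimality of $\pi$, it contains $(\vp,\bm0)$ but no point $(\vp+\varepsilon,\bm0)$ with $\varepsilon>0$. A supporting hyperplane at $(\vp,\bm0)$ gives $(\mu,\bm\lambda)\ne\bm0$ such that
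\begin{equation}\label{support}
\mu f(\bx)+\bm\lambda^\top\bm g(\bx)\le\mu\vp\qquad\text{for every plan }\bx,
\end{equation}
and $\mu\ge0$ because $s$ can be arbitrarily large. Let $\Lambda=\Diag(\bm\lambda)$.

Suppose $\mu=0$. Then \eqref{support} says that the zero plan maximizes $\bm\lambda^\top\bm g(\bx)=\E[\bx^\top\Lambda R\bth-\bx^\top\Lambda Q\bx]$. Lemma~\ref{lem_quad} gives $\Lambda Q+Q^\top\Lambda\succeq O$ and $\Lambda R\bth=\bm0$. Since no agent is inert, Lemma~\ref{lem_inert} forces $\bm\lambda=\bm0$, a contradiction.

We may thus rescale so that $\mu=1$. Now \eqref{support} reads $L_\Lambda(\bx)\le\vp=L_\Lambda(\bsi^\pi)$ for every plan $\bx$, and Lemma~\ref{lem_quad} yields $A_\Lambda\succeq O$ and \eqref{opt}.

\medskip\noindent
\emph{Dual feasibility.}
If $A_\Lambda\bm u=\bm0$, then \eqref{opt} gives $\bm u^\top B_\Lambda\bth=0$, so $B_\Lambda^\top\bm u\in\ker Z$. In a reduced environment, $B_\Lambda^\top\bm u$ also lies in the range of $Z$. Hence it is zero. \QED

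\subsection*{Proof of Corollary~\ref{cor_all}}

The first two steps of the preceding proof hold in any environment. They show that \eqref{cs} and \eqref{opt} are equivalent, that $\pi$ is optimal, and that the maximum of $L_\Lambda$ is $\vp$. Any other optimal $\pi'$ has $L_\Lambda(\bsi^{\pi'})=\vp$, so it satisfies \eqref{opt} by Lemma~\ref{lem_quad}. \QED

\subsection*{Proof of Proposition~\ref{prop_reduce}}

A union of insulated sets is insulated, so the set $S$ of inert agents is insulated. Writing subscripts for restrictions to $S$, we have for any $\pi$
\[
0=\sum_{i\in S}g_i(\bsi^\pi)=-\E\bigl[(\bsi^\pi_S)^\top Q_{SS}\,\bsi^\pi_S\bigr].
\]
Since $Q_{SS}+Q_{SS}^\top\succ O$, it follows that $\bsi^\pi_S=\bm0$. Deleting $S$ therefore changes neither $f(\bsi^\pi)$ nor the other agents' conditions \eqref{foc}. Every information structure of the smaller game extends to the original one by giving constant signals to $S$, so $\vp$ is unchanged too.

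If $S'$ is insulated in the smaller game, then $S\cup S'$ is insulated in the original one, so $S'$ is empty. Finally, $P\bth=\bth$, so passing to $RP$ and $WP$ leaves $R\bth$ and $W\bth$ unchanged. The rows of $RP$ and $WP$ lie in the range of $Z$. \QED

\subsection*{Proof of Proposition~\ref{prop_sharp}}

The ``if'' part follows from Theorem~\ref{thm_main}. For the converse, we take $V=O$ and choose $W$ so that every information structure has payoff zero. Then no disclosure, which is Gaussian and induces $\bsi^\pi=\bm0$, is optimal. MU's statement would require a dual feasible $\Lambda$ with $B_\Lambda\bth=\bm0$, and we show that there is none.

Suppose that agent $i$ is inert. Choose $W$ so that $\ba^\top W\bth=a_i\theta_1$. Every equilibrium has payoff zero because $\sigma_i^\pi=0$. But $(B_\Lambda\bth)_i=\theta_1/2$ for every $\Lambda$, and $\Var[\theta_1]>0$.

Suppose instead that no agent is inert and $Z$ is singular. Choose $W\ne O$ with $WZ=O$, so that $W\bth=\bm0$ and every equilibrium has payoff zero. The requirements $A_\Lambda\succeq O$ and $B_\Lambda\bth=\bm0$ are now the hypotheses of Lemma~\ref{lem_inert}, so $\Lambda=O$. Then $A_\Lambda=O$ and $B_\Lambda=W/2\ne O$, so $\Lambda$ is not dual feasible. \QED

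\begin{thebibliography}{9}

\bibitem[Bergemann and Morris(2013)]{bm2013}
D.~Bergemann and S.~Morris.
\newblock Robust Predictions in Games with Incomplete Information.
\newblock \emph{Econometrica}, 81(4):1251--1308, 2013.

\bibitem[Boyd and Vandenberghe(2004)]{bv2004}
S.~Boyd and L.~Vandenberghe.
\newblock \emph{Convex Optimization}.
\newblock Cambridge University Press, 2004.

\bibitem[Dizdar and Kov\'a\v{c}(2020)]{dk2020}
D.~Dizdar and E.~Kov\'a\v{c}.
\newblock A Simple Proof of Strong Duality in the Linear Persuasion Problem.
\newblock \emph{Games and Economic Behavior}, 122:407--412, 2020.

\bibitem[Gattami(2014)]{gattami2014}
A.~Gattami.
\newblock Multi-Objective Optimal Control with Arbitrary Additive and Multiplicative Noise.
\newblock arXiv:1402.3402, 2014.

\bibitem[Luenberger(1969)]{luenberger1969}
D.~G. Luenberger.
\newblock \emph{Optimization by Vector Space Methods}.
\newblock Wiley, 1969.

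\bibitem[Miyashita and Ui(2025)]{mu2025}
M.~Miyashita and T.~Ui.
\newblock LQG Information Design.
\newblock arXiv:2312.09479, version of August 2025. Result numbers refer to this version.

\bibitem[Smolin and Yamashita(2026)]{sy2026}
A.~Smolin and T.~Yamashita.
\newblock Information Design in Smooth Games.
\newblock \emph{Theoretical Economics}, forthcoming, version of March 2026. First circulated in 2022 as ``Information Design in Concave Games,'' arXiv:2202.10883.

\bibitem[Ui(2016)]{ui2016}
T.~Ui.
\newblock Bayesian Nash Equilibrium and Variational Inequalities.
\newblock \emph{Journal of Mathematical Economics}, 63:139--146, 2016.

\end{thebibliography}

\end{document}
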